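# Hierarchy Depth Determines the Advantage of Hyperbolic Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic Associative Memory Networks (HAMNs) were proposed together with a hierarchy-sensitivity hypothesis: they should improve on Euclidean modern Hopfield networks (MHNs) when, and only when, the data contain a deep hierarchy. We prove a sharp geometric form of this hypothesis. We define the hierarchy depth $D(X)$ of a set of patterns and show that every subset $X$ of real hyperbolic space has Euclidean distortion $\Theta(\sqrt{\log(2+D(X))})$. The constants are absolute, and the dimension may be infinite. Consequently, the best Euclidean memory is more sensitive to perturbations of its state than a HAMN by a factor of exactly this order. The proof also shows that a subset of hyperbolic space embeds bi-Lipschitzly into Hilbert space if and only if it does not contain arbitrarily deep complete binary trees with bounded distortion. This solves, in all dimensions, a problem that Lee, Naor and Peres posed for the hyperbolic plane. We show that their companion suggestion for products of trees is false.

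## 1. Introduction

An associative memory recovers a stored pattern from a corrupted cue (Hopfield, 1982). Modern Hopfield networks do so through a softmax of inner products (Ramsauer et al., 2021), possibly after a learned feature map into a Hilbert space (Wu et al., 2024). Because hyperbolic space represents trees faithfully (Sarkar, 2011; Nickel & Kiela, 2017), Hao et al. (2026) moved this mechanism to negative curvature. They hypothesized that the resulting HAMNs are better on deep hierarchies and comparable to MHNs otherwise, and supported the hypothesis by experiments.

The first half of the hypothesis has a classical explanation. A complete binary tree of depth $k$ needs distortion of order $\sqrt{\log k}$ in Hilbert space (Bourgain, 1986). The second half is a statement about *all* hyperbolic configurations. It asserts that nothing except a deep tree can make a set of patterns far from Euclidean.

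The same question arose in metric geometry. Lee, Naor and Peres (2009) proved that binary trees are the only obstruction to embedding a weighted *tree* into Hilbert space. Their Problem 3 asks whether this also holds for subsets of the hyperbolic plane, and suggests approaching it through products of trees. We know of no earlier solution. Our contributions are as follows.

- We determine the Euclidean distortion of every subset of every real hyperbolic space, up to absolute constants, in terms of the deepest hierarchy it contains (Theorem 3.2).
- We deduce a two-sided form of the hierarchy-sensitivity hypothesis for retrieval from perturbed states. The lower bound covers every kernel and every retrieval rule, and an ordinary softmax MHN attains it (Theorem 4.1).
- We answer the question of Lee, Naor and Peres affirmatively for hyperbolic spaces, with the same quantitative bound that they obtained for trees (Theorem 4.2). We answer it negatively for products of trees (Theorem 4.3).

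## 2. Preliminaries

The symbols $C$, $\lesssim$ and $\asymp$ involve only absolute constants. We write $s_+=\max(s,0)$, and the distance to an empty set is $\infty$.

### 2.1. Modern Hopfield Networks

An MHN with memories $\xi_1,\dots,\xi_N$ and a HAMN with memories $x_1,\dots,x_N$ assign to a state $z$ the respective softmax weights

$$
w_j(z)\propto e^{\theta\langle \xi_j,z\rangle},\qquad w_j(z)\propto e^{-\theta\cosh d(x_j,z)}. \tag{1}
$$

Here $\theta>0$ is the inverse temperature and $d$ is hyperbolic distance.

### 2.2. Hyperbolic Geometry Preliminaries

We normalize the curvature to $-1$. Distortion and hierarchy depth are scale invariant, so they do not depend on this choice.

**Primitive 1: Levels.** For $2\le n\le\infty$, let $\mathcal U=\mathbb R^{n-1}$, or $\ell_2$ if $n=\infty$. The half-space model is $\mathbb H^n=\mathcal U\times\mathbb R$ with metric $e^{2t}\|du\|^2+dt^2$. We write $x=(u_x,t_x)$ and call $t_x$ the *level* of $x$. Then

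$$
\cosh d(x,y)=\cosh(t_x-t_y)+\tfrac12e^{t_x+t_y}\|u_x-u_y\|^2. \tag{2}
$$

**Primitive 2: Splitting levels.** The vertical lines $\{u\}\times\mathbb R$ and $\{v\}\times\mathbb R$ stay close until level $(u|v):=-\log\|u-v\|$ and then separate. We use three estimates:

$$
|t_x-t_y|\le d(x,y),\qquad (u_x|u_y)\ge t_x-d(x,y), \tag{3}
$$

$$
|d(x,y)-\rho(x,y)|\le2,\qquad \rho(x,y):=t_x+t_y-2\min\{t_x,t_y,(u_x|u_y)\}, \tag{4}
$$

$$
d\big((u,t),(v,t)\big)\le e^t\|u-v\|. \tag{5}
$$

Indeed, (2) gives $|t_x-t_y|\le d$ and $e^{t_x+t_y}\|u_x-u_y\|^2\le e^d$, which imply (3). It also gives $e^\rho\le2\cosh d\le3e^\rho$, which implies (4). The right side of (5) is the length of a horizontal path.

**Primitive 3: Distortion.** A map has distortion at most $K$ if, after rescaling the source, it is noncontracting and $K$-Lipschitz. The Euclidean distortion $c_2(X)\in[1,\infty]$ is the infimal distortion of a map from $X$ into a Hilbert space. By a standard compactness argument, $c_2(X)$ is the supremum of $c_2$ over the finite subsets of $X$.

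## 3. Methodology

### 3.1. Hierarchy Depth

Let $B_k$ be the complete rooted binary tree of depth $k$, with graph metric $d_B$.

**Definition 3.1.** A *hierarchy of depth* $k\ge1$ in a metric space $X$ is a map $f:B_k\to X$ such that, for some $\sigma>0$,

$$
d(f(a),f(b))\ge\sigma\, d_B(a,b)\quad\text{and}\quad \sum_{i=1}^k d(f(a_{i-1}),f(a_i))\le2\sigma k \tag{6}
$$

for all $a,b\in B_k$ and all root-to-leaf paths $a_0,\dots,a_k$. The *hierarchy depth* $D(X)$ is the supremum of such $k$, and is $0$ if there is none.

Thus a hierarchy may have uneven edges, provided that along each branch they are stretched by at most a factor of two on average.

**Theorem 3.2** (Depth determines distortion). *For every $2\le n\le\infty$ and every nonempty $X\subset\mathbb H^n$,*

$$
\boxed{\;c_2(X)\asymp\sqrt{\log\big(2+D(X)\big)}.\;}
$$

The lower bound holds in every metric space and is a variant of Bourgain's theorem (Proposition C.1). The new part is the upper bound.

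### 3.2. Memory Encoding in Hilbert Space

The upper bound follows from a construction that produces either a hierarchy or a feature map. The feature map is defined on all cues, including those outside $X$.

**Theorem 3.3** (Hierarchy or feature map). *Let $X\subset\mathbb H^n$ be finite and nonempty, let $k\ge1$ be an integer, and let $A\ge100$. At least one of the following holds.*

*(i) There are a hierarchy $f:B_k\to X$ and positive edge weights on $B_k$ whose path metric $d_T$ satisfies*

$$
|d(f(a),f(b))-d_T(a,b)|\le\tfrac7A\,d_T(a,b)\qquad(a,b\in B_k).
$$

*(ii) There is a $C\sqrt{\log(Ak)}$-Lipschitz map $F$ from $\mathbb H^n$ into a Hilbert space with $\|F(x)-F(y)\|\ge d(x,y)$ for all $x,y\in X$.*

To obtain the upper bound in Theorem 3.2 when $D(X)<\infty$, apply Theorem 3.3 to each finite subset of $X$, with $A=100$ and $k=D(X)+1$.

We outline the proof, which occupies Appendices A and B. The level is a 1-Lipschitz feature, so only pairs whose vertical lines have split remain to be separated. Each scale can be handled by its own features. The difficulty is to keep all but $O(\log(Ak))$ scales inactive at each point.

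**Steady points.** At each resolution we count how deep a binary tree can be built below a point. This count is monotone along vertical lines. If (i) fails, it is bounded and therefore locally constant on a fixed fraction of each line. Points near $X$ where it is locally constant are called steady. Two nearby steady points cannot lie on different branches, since together they would produce a deeper tree.

**Scale labels.** Working from coarse resolutions to fine ones, we keep the steady points that are far from those already kept. When two lines split at a fine scale, at most one of them can continue near the coarse steady points. The other is available for the fine scale.

**Gaussian features.** We integrate the labels along vertical lines and multiply by Gaussian features of $u$. Vertical lines converge exponentially as the level decreases, which gives a Lipschitz bound independent of the dimension.

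### 3.3. Memory Retrieval and Error Gain

Let $X=\{x_1,\dots,x_N\}\subset\mathbb H^n$ consist of $N\ge2$ patterns with minimum separation $\delta>0$. A *memory for $X$* consists of a metric state space $(S,d_S)$, a 1-Lipschitz encoder $\Phi:X\to S$, and a rule assigning a probability vector $w(z)$ on the patterns to each state $z$. Its *error gain* is the least $G\in[0,\infty]$ such that

$$
\sum_jw_j(z)\,d(x_i,x_j)\le G\,d_S(z,\Phi(x_i))+\delta/4\qquad\text{for all }i\text{ and }z\in S. \tag{7}
$$

The left side is the expected distance from the retrieved pattern to the correct one. It is the analogue of the hierarchical distance reported by Hao et al. (2026). The Lipschitz condition prevents a memory from hiding noise by rescaling, and the term $\delta/4$ allows a finite inverse temperature.

A HAMN has $S=\mathbb H^n$, the identity encoder, and the weights (1). We call a memory *Euclidean* if $S$ is a Hilbert space. Its rule $w$ is arbitrary, and may be the outcome of any iterative dynamics.

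## 4. Results

### 4.1. The hierarchy-sensitivity hypothesis

**Theorem 4.1** (Retrieval advantage). *For every $X$ as in Section 3.3:*

*(a) The HAMN has $\frac12\le G\le2$ whenever $\theta\ge32\delta^{-2}\log N$.*

*(b) Every Euclidean memory has $G\gtrsim\sqrt{\log(2+D(X))}$.*

*(c) Some softmax MHN of dimension $O(\log N)$ has $G\lesssim\sqrt{\log(2+D(X))}$. Its encoder extends to a 1-Lipschitz map on all of $\mathbb H^n$.*

The proof is in Appendix C.2.

**Takeaway.** Measured by error gain, the advantage of a HAMN over the best kernelized MHN is determined up to constants by hierarchy depth alone.

### 4.2. Binary trees are the only obstruction

Let $\mathcal B_\varepsilon(X)$ be the supremum of the $k$ for which $B_k$ embeds into $X$ with distortion less than $1+\varepsilon$.

**Theorem 4.2** (Unique obstruction). *For every nonempty $X\subset\mathbb H^n$, $2\le n\le\infty$, and every $0<\varepsilon\le1$,*

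$$
c_2(X)\lesssim\sqrt{(1+\mathcal B_\varepsilon(X))/\varepsilon}. \tag{8}
$$

*Consequently, the following are equivalent:*

1. *$X$ has no bi-Lipschitz embedding into Hilbert space.*
2. *The trees $B_k$ embed into $X$ with uniformly bounded distortion.*
3. *Every $B_k$ embeds into $X$ with distortion arbitrarily close to $1$.*

The proof is in Appendix C.3. Lee et al. (2009) showed that the square-root dependence on $\mathcal B_\varepsilon$ cannot be improved even for trees. This is why Definition 3.1 allows uneven edges.

### 4.3. Weak and shallow hierarchies

Every subset of a geodesic sphere has $c_2(X)=O(1)$, whatever its radius, dimension and cardinality (Remark B.4). By Theorem 3.2 it has bounded depth. This includes the random shell memories in the capacity theorem of Hao et al. (2026).

Likewise, the leaves of $B_k$ form an ultrametric, which embeds isometrically into Hilbert space. Storing only the leaves of such a taxonomy therefore gives a bounded advantage, however deep the taxonomy is.

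### 4.4. Ablation: adding a flat direction

**Theorem 4.3** (Failure in products). *Let $B_\infty$ be the infinite binary tree. Each of $\mathbb R\times B_\infty$ and $\mathbb R\times\mathbb H^2$ has a subset $Y$ with $c_2(Y)=\infty$ into which the trees $B_k$ do not embed with uniformly bounded distortion.*

The proof, in Appendix D, uses the horizontally contracted trees of Mendel & Naor (2013).

**Takeaway.** Theorem 4.2 does not extend to products of trees or to mixed-curvature spaces.

## 5. Related Work

**Associative memories and modern Hopfield networks.** Recent theory for curved memories concerns capacity and attractors. Hao et al. (2026) give packing and random-shell bounds. Wu et al. (2026) obtain a capacity doubly exponential in the radius, and Balasubramanian & Shi (2026) study general Riemannian manifolds. Rawal & Vishwanath (2026) separate hyperbolic from Euclidean learning on data generated by a tree. Our result supplies a converse to separations of this kind: for distortion and error gain, a large advantage forces a deep hierarchy.

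**Embeddings of trees.** Bourgain (1986) and Matoušek (1999) determined the worst-case Euclidean distortion of trees. The closest earlier work is Lee et al. (2009), which proves Theorem 4.2 for weighted trees and determines their distortion through edge colorings. Our hierarchies are close to their weak prototypes, and our ranks adapt their idea of counting binary trees separately at each scale. Their colorings rely on exact branch points, which hyperbolic space lacks. Lemma A.3 and Proposition B.1 replace them. The martingale approach to the lower bound follows Pisier (2016), and combining Gaussian features with cutoffs across scales is a familiar device (Lee, 2005).

**Hyperbolic geometry.** Finite-dimensional hyperbolic spaces can be approximated by products of trees (Buyalo & Schroeder, 2005) and by random trees (Krauthgamer & Lee, 2006; Gartland, 2024). These approximations have dimension-dependent constants. Theorem 4.3 shows that lying in a product of trees is not enough for our conclusion.

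## 6. Discussion

We have shown that the gap between a hyperbolic pattern set and Hilbert space is governed by its deepest hierarchy. The gap grows slowly, and it grows only when patterns from many levels of a hierarchy are stored together.

The interpretation for memories has three limitations. First, the Euclidean encoder depends on the patterns, and we do not show that training finds it. Second, Theorem 4.1 concerns softmax weights under worst-case perturbations of the state. It does not analyze the regularized iteration of Hao et al. (2026) or test accuracy. Third, the Euclidean memory is allowed dimension $O(\log N)$. Hyperbolic space can save dimensions without any hierarchy: $N$ equally spaced points on a sufficiently large circle in $\mathbb H^2$ are nearly equidistant.

## Impact Statement

This work is mathematical, and we foresee no direct societal risk from it.

# A. Ranks and Steady Points

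Throughout Appendices A and B, fix $X,k,A$ as in Theorem 3.3. In this appendix, fix also a *resolution* $r\ge10$ and put

$$
R=Ar,\qquad L=1.6\,kR.
$$

A *window* is an interval $(b-L,b]$ with $b\in L\mathbb Z$.

### A.1. From forks to hierarchies

A *fork* with apex $z$ and tips $y,y'$ is a triple of points of $X$ satisfying

$$
\min\{t_y,t_{y'}\}\ge t_z+R,\quad
\min\{(u_z|u_y),(u_z|u_{y'})\}\ge t_z-3r,\quad
(u_y|u_{y'})\le t_z+3r. \tag{9}
$$

For $b\in L\mathbb Z$, let $X_b^0=\{x\in X:t_x\le b\}$. Let $X_b^{m+1}$ be the set of apexes of forks with both tips in $X_b^m$. We have $X_b^1\subset X_b^0$, so by induction these sets decrease with $m$.

**Lemma A.1** (Iterated forks form a hierarchy). *If $X_b^k$ contains a point of level at least $b-L-3r$, then alternative (i) of Theorem 3.3 holds.*

*Proof.* Unfolding the definition gives $f:B_k\to X$ such that each internal vertex and its two children map to a fork, and all levels lie in $[b-L-3r,b]$. Write $f(a)=(u_a,t_a)$. Weight each edge by the difference of its two levels, which is at least $R$.

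If $c$ equals $a$ or descends from it, then (9) gives

$$
\|u_c-u_a\|\le e^{3r-t_a}\sum_{i\ge0}e^{-iR}\le2e^{3r-t_a}. \tag{10}
$$

Let $c\ne c'$ have lowest common ancestor $a$, so that $d_T(c,c')=t_c+t_{c'}-2t_a$. Put $\tau=\min\{t_c,t_{c'},(u_c|u_{c'})\}$. By (10), $\tau\ge t_a-3r-2$.

If $a\in\{c,c'\}$, then $\tau\le t_a$. Otherwise, apply (10) at the two children of $a$ and use the last condition in (9):

$$
\|u_c-u_{c'}\|\ge e^{-3r-t_a}-4e^{3r-R-t_a}\ge\tfrac12e^{-3r-t_a}.
$$

In both cases $|\tau-t_a|\le3r+2$. Since $d_T\ge R\,d_B$, estimate (4) yields

$$
|d(f(c),f(c'))-d_T(c,c')|\le6r+6\le7r\le\tfrac7A\,d_T(c,c').
$$

The first condition in (6) therefore holds with $\sigma=0.93R$. The image of each branch has length at most $1.07(L+3r)\le1.75\,kR\le2\sigma k$, which is the second condition. $\square$

### A.2. Steady points are abundant and do not branch

Define the *shadow* and the *rank* of $(u,s)$ by

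$$
\mathrm{Sh}(u,s)=\{y:t_y\ge s,\ (u|u_y)\ge s\},\qquad
\mu_b(u,s)=\#\{m\ge0:X_b^m\cap\mathrm{Sh}(u,s)\ne\emptyset\}.
$$

The rank is nonincreasing in $s$. The set $X_b^m$ meets $\mathrm{Sh}(u,s)$ exactly when $\mu_b(u,s)\ge m+1$.

If alternative (i) fails, Lemma A.1 shows that at every resolution

$$
\mu_b(u,s)\le k\qquad(b\in L\mathbb Z,\ u\in\mathcal U,\ s\ge b-L-3r). \tag{11}
$$

For the rest of Appendices A and B we assume only (11), and derive alternative (ii).

Call $p=(u,s)$ *$r$-steady* if, for the window $(b-L,b]$ containing $s$,

$$
s\le b-r,\qquad d(p,X)<r,\qquad \mu_b(u,s-3r)=\mu_b(u,s+R+r). \tag{12}
$$

**Lemma A.2** (Abundance). *For every $u$ and every window, the set of levels $s$ in the window for which $(u,s)$ is $r$-steady or $d((u,s),X)\ge r$ has measure at least $L/3$.*

*Proof.* The set is Borel, because the rank is monotone and the distance is continuous. By (11),

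$$
\int_{b-L}^b\big[\mu_b(u,s-3r)-\mu_b(u,s+R+r)\big]\,ds
\le\int_{b-L-3r}^{b-L+R+r}\mu_b(u,s)\,ds\le k(R+4r).
$$

The integrand on the left is a nonnegative integer. Hence the first or third condition in (12) fails on a set of measure at most $r+k(R+4r)\le1.05\,kR\le2L/3$. $\square$

**Lemma A.3** (No branching). *If $p=(u,s)$ and $q=(v,s')$ are $r$-steady and $d(p,q)\le r$, then $(u|v)\ge\min\{s,s'\}$.*

*Proof.* Assume $s\le s'$, and suppose that $(u|v)<s$. Let $(b-L,b]$ be the window of $s$. By (3), $s'\le s+r\le b$, so $s'$ lies in the same window. Also by (3), $\|u-v\|\le e^{r-s}$.

Choose $z\in X$ with $d(z,p)<r$. Then

$$
|t_z-s|\le r,\qquad \|u_z-u\|\le e^{r-s},\qquad \|u_z-v\|\le2e^{r-s}.
$$

Thus $z\in X_b^0$, and $z$ belongs to both $\mathrm{Sh}(u,s-3r)$ and $\mathrm{Sh}(v,s'-3r)$. Let $m$ be the largest integer such that $X_b^m$ meets each of these two shadows. It is finite by (11). By steadiness, there are

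$$
y\in X_b^m\cap\mathrm{Sh}(u,s+R+r),\qquad y'\in X_b^m\cap\mathrm{Sh}(v,s'+R+r).
$$

Their levels are at least $s+R+r\ge t_z+R$. Moreover,

$$
\max\{\|u_z-u_y\|,\|u_z-u_{y'}\|\}\le3e^{r-s}\le e^{3r-t_z},
$$

$$
\|u_y-u_{y'}\|\ge e^{-s}-2e^{-s-R}\ge\tfrac12e^{-s}\ge e^{-3r-t_z}.
$$

So $z,y,y'$ form a fork, and $z\in X_b^{m+1}$. Since $z$ lies in both shadows, this contradicts the choice of $m$. $\square$

# B. Construction of the Feature Map

Let $\lambda$ be the power of two with $16Ak\le\lambda<32Ak$, and put $r_j=\lambda^j$ for $j\ge1$. Windows at resolution $r_j$ have length at most $r_{j+1}/10$.

For $x,y\in X$, define

$$
\tau=(u_x|u_y),\qquad \ell=\min\{t_x,t_y\}-\tau\in[-\infty,\infty).
$$

When $\ell>0$, put $I=[\tau+\ell/2,\tau+\ell]$. Estimate (4) becomes

$$
\big|d(x,y)-|t_x-t_y|-2\ell_+\big|\le2. \tag{13}
$$

### B.1. Scale labels

**Proposition B.1** (Scale labels). *There are sets $Q_1,Q_2,\dots\subset\mathbb H^n$ with the following properties.*

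*(a) For each $p\in\mathbb H^n$, at most six indices $j$ satisfy $d(p,Q_j)<1$.*

*(b) Let $x,y\in X$ and $j\ge1$ satisfy $r_{j+1}\le\ell<r_{j+2}$. Then for some $u\in\{u_x,u_y\}$, we have $(u,s)\in Q_j$ for all $s$ in a Borel subset of $I$ of measure at least $\ell/10$.*

*Proof.* Choose $J$ with $r_J>\operatorname{diam}X+2$, and put $Q_j=\emptyset$ for $j>J$. By (13), these indices never occur in (b). For $j=J,J-1,\dots,1$, define successively

$$
\begin{aligned}
\Gamma_j'&=\bigcup\{\Gamma_i:j<i\le J,\ i\equiv j \bmod 3\},\\
\Gamma_j&=\{p:p\text{ is }r_j\text{-steady and }d(p,\Gamma_j')\ge r_j\},\\
\Omega_j&=\{p:r_j\le d(p,X)\le3r_{j+2}\},\\
Q_j&=\Gamma_j\cup\Omega_j.
\end{aligned}
$$

If $i>j$ and $i\equiv j\pmod3$, then

$$
d(\Gamma_i,\Gamma_j)\ge r_j,\qquad d(\Omega_i,\Omega_j)\ge r_{j+3}-3r_{j+2}. \tag{14}
$$

Both bounds exceed $2$. For each residue class, an open unit ball therefore meets at most one $\Gamma_j$ and at most one $\Omega_j$. This proves (a).

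For (b), consider the two *arms* $P_x=\{u_x\}\times I$ and $P_y=\{u_y\}\times I$. Their union has diameter at most $2\ell+2$ by (4), and it contains $x$ or $y$. So all its points are within $3r_{j+2}$ of $X$.

We claim that one arm has distance at least $r_j$ from $\Gamma_j'$. Otherwise there are $p\in\Gamma_i$ and $q\in\Gamma_{i'}$ within $r_j$ of $P_x$ and $P_y$ respectively, where $i,i'\ge j+3$ are congruent to $j$ modulo $3$. Then

$$
d(p,q)\le2\ell+2+2r_j<r_{j+3}.
$$

By (14), $i=i'$. Lemma A.3 at resolution $r_i$ now gives $(u_p|u_q)\ge\min\{t_p,t_q\}$. By (3), each of $t_p$, $t_q$, $(u_x|u_p)$ and $(u_y|u_q)$ is at least $\tau+\ell/2-r_j\ge\tau+2$. Consequently

$$
e^{-\tau}=\|u_x-u_y\|\le\|u_x-u_p\|+\|u_p-u_q\|+\|u_q-u_y\|\le3e^{-\tau-2},
$$

which is impossible. This proves the claim.

On the arm given by the claim, every $r_j$-steady point lies in $\Gamma_j$, and every point at distance at least $r_j$ from $X$ lies in $\Omega_j$. Windows at resolution $r_j$ have length at most $\ell/10$, so those contained in $I$ have total length at least $3\ell/10$. Applying Lemma A.2 to them proves (b). $\square$

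### B.2. The features

The Gaussian kernel on a Hilbert space is positive definite (Schoenberg, 1938). Hence there is a map $\gamma$ from $\mathcal U$ to the unit sphere of a Hilbert space with $\langle\gamma(u),\gamma(v)\rangle=e^{-\|u-v\|^2/2}$. This map is 1-Lipschitz. For $\alpha,\beta\ge0$, orthogonal projection onto the line through $\gamma(v)$ gives

$$
\|\alpha\gamma(u)-\beta\gamma(v)\|\ge\alpha\sqrt{1-e^{-\|u-v\|^2}}\ge\frac{\alpha}{\sqrt2}\min\{1,\|u-v\|\}. \tag{15}
$$

For integers $i\ge0$, define 1-Lipschitz functions $g_i:\mathbb H^n\to[0,1]$ by

$$
g_i(p)=\begin{cases}1,&2^{i+3}<r_2,\\ (1-d(p,Q_j))_+,&r_{j+1}\le2^{i+3}<r_{j+2},\ j\ge1.\end{cases}
$$

The first case covers fewer than $2\log_2\lambda$ indices $i$, and each $j$ covers $\log_2\lambda$ indices. By Proposition B.1(a), at most $M:=8\log_2\lambda$ of the $g_i$ are nonzero at any point.

For $a\in\mathbb Z$, let $I_{i,a}=[a2^i,(a+1)2^i)$ and set

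$$
\psi_{i,a}(u,t)=\int_{-\infty}^t\mathbf 1_{I_{i,a}}(s)\,g_i(u,s)\,ds,
$$

$$
F_{i,a}(u,t)=\psi_{i,a}(u,t)\,\gamma\big(e^{(a-1)2^i}u\big),\qquad
E_a(u,t)=(1-|t-a|)_+\,\gamma(e^au).
$$

The feature map is the orthogonal direct sum

$$
F(u,t)=t\ \oplus\ \bigoplus_aE_a(u,t)\ \oplus\ \bigoplus_{i,a}F_{i,a}(u,t). \tag{16}
$$

We subtract from each coordinate its value at a fixed base point. The next lemma shows that the result is square summable.

**Lemma B.2** (Upper estimate). *The map $F$ is $C\sqrt M$-Lipschitz on $\mathbb H^n$.*

*Proof.* Let $V(u,s)=(\mathbf 1_{I_{i,a}}(s)g_i(u,s))_{i,a}$. For each $i$, the level $s$ lies in exactly one $I_{i,a}$. The overlap bound and (5) give

$$
\|V(u,s)\|_2\le\sqrt M,\qquad \|V(u,s)-V(v,s)\|_2\le\sqrt{2M}\,e^s\|u-v\|.
$$

By Minkowski's integral inequality, the vector $\psi=(\psi_{i,a})$ satisfies

$$
\|\psi(u,t)-\psi(u,t')\|_2\le\sqrt M\,|t-t'|,\qquad
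\|\psi(u,t)-\psi(v,t)\|_2\le\sqrt{2M}\,e^t\|u-v\|.
$$

We have $0\le\psi_{i,a}(v,t)\le2^i$, and $\psi_{i,a}(v,t)=0$ unless $a2^i<t$. At level $t$, the change in the Gaussian factors of the $F_{i,a}$ therefore contributes at most

$$
\sum_{i\ge0}\ \sum_{a:\,a2^i<t}2^ie^{(a-1)2^i}\|u-v\|
\le\frac{e^t\|u-v\|}{1-e^{-1}}\sum_{i\ge0}2^ie^{-2^i}\le2e^t\|u-v\|.
$$

The functions $(1-|t-a|)_+$ sum to one, and at most two are nonzero at any $t$. So $(E_a)_a$ changes by at most $2|t-t'|$ vertically and by at most $e^{t+1}\|u-v\|$ horizontally. Altogether,

$$
\|F(u,t)-F(v,t')\|\le C\sqrt M\,\big(e^t\|u-v\|+|t-t'|\big).
$$

Summing this inequality over finer and finer subdivisions of a geodesic proves the lemma. $\square$

**Lemma B.3** (Lower estimate). *For all $x,y\in X$, $d(x,y)\le C\|F(x)-F(y)\|$.*

*Proof.* Put $\Delta=\|F(x)-F(y)\|$. The first coordinate of (16) gives $|t_x-t_y|\le\Delta$.

*Case $\ell<8$.* Assume $t_x\le t_y$, and let $a$ be an integer nearest to $t_x$. Applying (15) to $E_a$ gives

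$$
\Delta\ge\frac{\min\{1,e^{\ell-1/2}\}}{2\sqrt2}\ge\frac{e^{\ell-8}}{2\sqrt2}.
$$

By (5), $d(x,y)\le|t_x-t_y|+e^\ell\le C\Delta$.

*Case $\ell\ge8$.* Choose $i\ge0$ with $2^{i+3}\le\ell<2^{i+4}$. Since $\lambda$ is a power of two, either $g_i\equiv1$, or $g_i=1$ on $Q_j$ for an index $j\ge1$ with $r_{j+1}\le\ell<r_{j+2}$. Using Proposition B.1(b) in the second case, and exchanging $x$ and $y$ if necessary, we obtain

$$
\int_Ig_i(u_x,s)\,ds\ge\ell/10.
$$

The interval $I$ lies in $(-\infty,t_x]$ and meets at most nine intervals $I_{i,a}$. For one of these, $\psi_{i,a}(x)\ge\ell/90$. Because $I_{i,a}$ meets $I$,

$$
(a-1)2^i\ge\tau+\ell/2-2^{i+1}\ge\tau,
$$

so $e^{(a-1)2^i}\|u_x-u_y\|\ge1$. Applying (15) to $F_{i,a}$ gives $\Delta\ge\ell/130$. By (13), $d(x,y)\le|t_x-t_y|+3\ell\le C\Delta$. $\square$

*Proof of Theorem 3.3.* If (i) fails, then (11) holds. Since $M\lesssim\log(Ak)$, Lemmas B.2 and B.3 show that a constant multiple of $F$ satisfies (ii). $\square$

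*Remark* B.4. If $X$ occupies at most $k$ levels, then every $X_b^k$ is empty. So (11) holds, and $c_2(X)\lesssim\sqrt{\log(k+1)}$. On a geodesic sphere of radius $R_0$ in $\mathbb H^n$, points with unit directions $\omega,\omega'$ satisfy

$$
\cosh d=1+\tfrac12\sinh^2(R_0)\,\|\omega-\omega'\|^2.
$$

By (2), the sphere is isometric to a subset of level $0$ in $\mathbb H^{n+1}$. Its Euclidean distortion is therefore bounded by an absolute constant.

# C. The Lower Bound and Its Consequences

### C.1. Hierarchies force distortion

**Proposition C.1.** *If a metric space $X$ contains a hierarchy of depth $k\ge2$, then $c_2(X)\ge\frac1{80}\sqrt{\lfloor\log_2k\rfloor}$.*

*Proof.* Put $m=\lfloor\log_2k\rfloor$ and $h=2^m$. Compose the hierarchy with a Hilbert embedding of distortion $K\ge1$, and rescale. This gives a noncontracting map $\phi$ on $B_k$ under which every branch has length at most $2Kk\le4Kh$.

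We choose a downward path $a_0,\dots,a_h$ from the root, and write $Y_c=\phi(a_c)$. Let $a_1$ be either child of the root. Suppose $a_0,\dots,a_c$ are chosen, where $1\le c<h$, and let $q$ be the largest power of two dividing $c$. Vertices of depth $c+q$ in the subtrees of different children of $a_c$ have images at least $2q$ apart. So for one child, all such vertices in its subtree have images at distance at least $q$ from $2Y_c-Y_{c-q}$. Take that child as $a_{c+1}$. Whatever the later choices are,

$$
\|Y_{c+q}-2Y_c+Y_{c-q}\|\ge q. \tag{17}
$$

Starting from $[0,h]$, pass $m$ times to a uniformly random half. If $[\alpha,\beta]$ is the interval after $i$ steps, set $Z_i=(Y_\beta-Y_\alpha)/(\beta-\alpha)$. Conditionally on the first $i$ steps, $Z_{i+1}=Z_i\pm\zeta_i$ with equal probabilities, and $\|\zeta_i\|\ge\frac12$ by (17). Thus $(Z_i)$ is a martingale, and $\mathbb E\|Z_i\|\le\mathbb E\|Z_m\|\le4K$. With $\Lambda=8K$, Markov's inequality gives $\mathbb P(\|Z_i\|\le\Lambda)\ge\frac12$.

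The function $\varphi(z)=\sqrt{\Lambda^2+\|z\|^2}$ is convex. On the ball of radius $2\Lambda$, its second derivative in any unit direction is at least $\Lambda^2/\varphi^3\ge1/(12\Lambda)$. Hence, for $\|z\|\le\Lambda$ and $\|\zeta\|=\frac12$,

$$
\tfrac12\big(\varphi(z+\zeta)+\varphi(z-\zeta)\big)-\varphi(z)\ge\frac1{96\Lambda}.
$$

By convexity, the same bound holds for $\|\zeta\|\ge\frac12$, and the left side is nonnegative for all $z$. Summing over the $m$ steps gives

$$
\frac m{192\Lambda}\le\mathbb E\varphi(Z_m)-\varphi(Z_0)\le\mathbb E\|Z_m\|\le4K.
$$

Therefore $m\le6144K^2\le(80K)^2$. $\square$

Together with $c_2\ge1$, this proves the lower bound in Theorem 3.2.

### C.2. Proof of Theorem 4.1

**Lower bounds.** Consider a memory of finite gain whose state space has midpoints. Let $z$ be a midpoint of $\Phi(x_i)$ and $\Phi(x_l)$, where $i\ne l$. Adding (7) for $i$ and for $l$ gives

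$$
d(x_i,x_l)\le G\,d_S(\Phi(x_i),\Phi(x_l))+\delta/2.
$$

Since $d(x_i,x_l)\ge\delta$ and $\Phi$ is 1-Lipschitz, $\Phi$ has distortion at most $2G$. Hence $G\ge\frac12$ for the HAMN, and $G\ge c_2(X)/2$ for a Euclidean memory. Theorem 3.2 now gives (b).

**A softmax estimate.** Put $\rho_j=d_S(z,\Phi(x_j))$, and suppose $w_j\propto e^{-\theta H(\rho_j)}$, where $H(s)=\cosh s$ or $H(s)=s^2/2$. The entropy of $w$ is at most $\log N$, so for each $i$,

$$
\sum_jw_jH(\rho_j)\le-\frac1\theta\log\sum_je^{-\theta H(\rho_j)}+\frac{\log N}\theta\le H(\rho_i)+\frac{\log N}\theta.
$$

Both choices of $H$ are convex and increasing on $[0,\infty)$, and satisfy $H(s+s')\ge H(s)+s'^2/2$ there. Jensen's inequality therefore gives $\sum_jw_j\rho_j\le\rho_i+\sqrt{2\theta^{-1}\log N}$. By the triangle inequality,

$$
\sum_jw_j\,d_S(\Phi(x_i),\Phi(x_j))\le2\rho_i+\sqrt{2\theta^{-1}\log N}. \tag{18}
$$

Taking $H=\cosh$ completes (a).

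**The Euclidean network.** We use two standard results. Any $N$ points of a Hilbert space embed into $\mathbb R^{O(\log N)}$ with distortion at most $2$ (Johnson & Lindenstrauss, 1984). A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant (Kirszbraun, 1934).

Apply these to the map given by Theorem 3.3 with $A=100$ and $k=D(X)+1$, and rescale. We obtain a $\frac12$-Lipschitz map $\Phi_0:\mathbb H^n\to\mathbb R^{O(\log N)}$ with

$$
d(x,y)\le K\|\Phi_0(x)-\Phi_0(y)\|\quad(x,y\in X),\qquad K\lesssim\sqrt{\log(2+D(X))}.
$$

After projecting onto a ball of radius $R_0$ about the origin that contains $\Phi_0(X)$, we may assume $\|\Phi_0\|\le R_0$ everywhere. Put

$$
\Phi=\Big(\Phi_0,\ \sqrt{2R_0^2-\|\Phi_0\|^2}\Big).
$$

The last coordinate is a 1-Lipschitz function of $\Phi_0$, so $\Phi$ is 1-Lipschitz. Since $\|\Phi\|$ is constant, the MHN weights (1) with $\xi_j=\Phi(x_j)$ are proportional to $e^{-\theta\|z-\xi_j\|^2/2}$. Multiplying (18) by $K$ gives $G\le2K$ whenever $\theta\ge32K^2\delta^{-2}\log N$. This proves (c). $\square$

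### C.3. Proof of Theorem 4.2

We use the following consequence of Theorem 1.2 of Lee et al. (2009): every finite weighted tree $T$ satisfies

$$
c_2(T)\lesssim\sqrt{(1+\mathcal B_\eta(T))/\eta}\qquad(0<\eta\le1). \tag{19}
$$

It suffices to prove (8) for finite $X$. Apply Theorem 3.3 with $A=100/\varepsilon$ and $k=2^m$, where $m\ge1$.

Suppose that (i) holds. The weighted tree $T=(B_k,d_T)$ then maps onto $f(B_k)$ with distortion at most

$$
\frac{1+0.07\varepsilon}{1-0.07\varepsilon}\le1+\frac\varepsilon6.
$$

Since $(1+\varepsilon/6)(1+\varepsilon/2)\le1+\varepsilon$, we have $\mathcal B_{\varepsilon/2}(T)\le\mathcal B_\varepsilon(X)$. Proposition C.1, applied to $f(B_k)$, gives $c_2(T)\ge\sqrt m/160$. By (19), there is an absolute constant $C_1$ with

$$
m\le C_1(1+\mathcal B_\varepsilon(X))/\varepsilon.
$$

Take $m$ to be the least integer exceeding this bound. Then (ii) holds, and

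$$
c_2(X)^2\lesssim\log(100/\varepsilon)+m\lesssim(1+\mathcal B_\varepsilon(X))/\varepsilon.
$$

This proves (8), and hence that condition 1 implies condition 3. Clearly 3 implies 2. Finally, 2 implies 1 because $c_2(B_k)\to\infty$ by Proposition C.1. $\square$

# D. The Product Counterexample

We give products the sum metric. Let $h(a)$ denote the depth of a vertex of $B_\infty$. For $m\ge1$, choose $k_m$ with $c_2(B_{k_m})\ge m(m+1)$. Let $Y_m$ be $B_{k_m}$ with the metric

$$
d_m(a,b)=m\,|h(a)-h(b)|+d_B(a,b).
$$

Up to scaling, this is a horizontally contracted tree in the sense of Mendel & Naor (2013). Since $d_B\le d_m\le(m+1)d_B$, we have $c_2(Y_m)\ge m$.

The *aspect ratio* of a finite metric space is its diameter divided by its least positive distance.

**Lemma D.1.** *If $Z\subset Y_m$ has aspect ratio at most $m/4$, then $c_2(Z)\le3$.*

*Proof.* Let $\pi(a)$ be the ancestor of $a\in Z$ at the smallest depth occurring in $Z$. Then $d_B(a,\pi(a))\le\operatorname{diam}(Z)/m$. Put

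$$
d'(a,b)=m\,|h(a)-h(b)|+d_B(\pi(a),\pi(b)).
$$

We have $0\le d_m-d'\le2\operatorname{diam}(Z)/m$, so the hypothesis gives $d_m/2\le d'\le d_m$. On vertices of a single depth, $d_B$ is an ultrametric, and finite ultrametrics embed isometrically into Hilbert space. Hence $d'$ has Euclidean distortion at most $\sqrt2$, and $c_2(Z)\le2\sqrt2$. $\square$

*Proof of Theorem 4.3.* The map $a\mapsto(mh(a),a)$ embeds $Y_m$ isometrically into $\mathbb R\times B_\infty$. Every finite tree embeds into $\mathbb H^2$, after scaling, with distortion at most $2$ (Sarkar, 2011). So each of the two products contains a copy $Y_m'$ of $Y_m$ with distortion at most $2$.

Put $U_m=\bigcup_{i<m}Y_i'$. For $m\ge2$, translate the copies successively along $\mathbb R$ so that

$$
d(Y_m',U_m)>m\max\{\operatorname{diam}Y_m',\operatorname{diam}U_m\}. \tag{20}
$$

Their union $Y$ has $c_2(Y)=\infty$.

Suppose that every binary tree $B_k$ embeds into $Y$ with distortion at most an integer $K$. Fix $k$ with $c_2(B_k)>6K$, and put $m_0=16kK$. A sufficiently deep binary tree contains more than $|U_{m_0}|$ disjoint isometric copies of $B_k$. Hence $Y\setminus U_{m_0}$ contains a copy $Z$ of $B_k$ with distortion at most $K$. Its aspect ratio is at most $2kK$.

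Let $m\ge m_0$ be the largest index such that $Z$ meets $Y_m'$. Since $|Z|\ge3$, two points of $Z$ lie together in $Y_m'$ or together in $U_m$. If $Z$ met $U_m$, then (20) would make its aspect ratio greater than $m$, which is impossible. So $Z\subset Y_m'$.

The preimage of $Z$ in $Y_m$ has aspect ratio at most $4kK\le m/4$. Lemma D.1 now gives $c_2(B_k)\le3\cdot2\cdot K$, contradicting the choice of $k$. $\square$
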